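# From Conflicts to Dimension: What It Costs to Harm No Objective in Black-Box Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods can train very large models on one objective, because their cost depends on the trace norm of the Hessian rather than on the number of parameters $d$. We determine how much of this advantage survives when there are $M$ objectives and none of them may get worse.

For a single step the answer is exact. Finding a common descent direction takes $\delta+\frac12$ directional queries in expectation, where $\delta$ is the statistical dimension of the cone generated by the gradients. This is optimal for every Gram matrix of gradients.

For a whole run we prove upper and lower bounds that match up to logarithms. With bounded Hessian trace norm and bounded variance, reaching an $\varepsilon$-Pareto stationary point along a path on which no population objective increases takes $\widetilde\Theta(\min\{M,d,\varepsilon^{-2}\}\,\varepsilon^{-4})$ evaluations. Only $\widetilde O(\varepsilon^{-4})$ oracle calls are needed if gradients are available, or if conflicts are permitted. For many objectives in high dimension we also find the trade-off between these extremes: tolerating an increase of $\eta$ costs $\widetilde\Theta(\varepsilon^{-4}/(\eta+\varepsilon^2))$.

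## 1 Introduction

In multi-objective learning (MOL), one model serves several criteria:

$$\min_{x\in\mathbb R^d}F(x):=[f_1(x),\dots,f_M(x)],\qquad f_m(x)=\mathbb E_{z\sim\mathcal D}f_{z,m}(x).\tag{1}$$

Minimizing $f_1$ alone already gives a Pareto stationary point. The purpose of multi-gradient descent (MGDA; Fliege & Svaiter, 2000; Désidéri, 2012) is to reach one without sacrificing any objective on the way. Its stochastic variants pursue the same goal (Fernando et al., 2023; Chen et al., 2023; Huang & Chen, 2026).

The SZMOD paper (Anonymous, n.d.) studies this goal when only function values are available. It observes that random directions make conflicts hard to resolve, and that estimation errors enter both the gradients and their weights. It therefore uses coordinate differences, at a cost of order $d$ evaluations per step. Other derivative-free multi-objective methods are analyzed by Ye et al. (2024) and Liuzzi & Lucidi (2025). Sampaio (2025) obtains first-order lower bounds by lifting single-objective instances, which does not isolate a cost of conflict.

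For one objective, the factor $d$ is necessary in general (Xia & Yuan, 2026) but disappears under low curvature trace (Malladi et al., 2023; Yue et al., 2023). Akiyama (2026) shows that a pointwise trace-norm bound suffices, and Peng et al. (2026) prove matching randomized lower bounds in high dimension. These results leave open whether the difficulty identified in the SZMOD paper is intrinsic.

We show that it is, and we measure it. The table gives the number of oracle calls when the Lipschitz constant, Hessian trace norm, initial gap and variance are positive constants.

| Access | Conflicts permitted | No objective ever increases |
|---|---|---|
| Sample Jacobians | $\widetilde O(\varepsilon^{-4})$ | $\widetilde O(\varepsilon^{-4})$ |
| Sample values | $\widetilde O(\varepsilon^{-4})$ | $\widetilde\Theta(\min\{M,d,\varepsilon^{-2}\}\,\varepsilon^{-4})$ |

Our main result, Theorem 5, gives the dependence on all parameters. It says that the effective dimension of conflict-free black-box learning is *the effective rank of the Hessians plus the statistical dimension of the gradient cone*. To our knowledge, it is the first result showing that conflicts alone destroy dimension-free zeroth-order rates. Two difficulties arise in the proof.

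- **Curvature along a selected direction.** A conflict-free direction is selected from exponentially many candidates in a random subspace. Bounds on expected curvature are therefore insufficient. We prove an exponential tail bound under the pointwise trace-norm condition alone.
- **Hardness with little curvature.** Confining an algorithm by a quadratic penalty uses up the trace budget. We instead let linear objectives impose a speed limit, while one objective with a rank-two Hessian forces motion along hidden directions.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the trace norm. The matrix $\nabla F(x)\in\mathbb R^{d\times M}$ has the gradients as columns, and $\mathcal S_M$ is the probability simplex. The letter $h$ denotes a standard Gaussian vector. The constants $c,C,C_0$ are positive and absolute.

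### 2.2 Pareto stationarity and the gradient cone

The Pareto stationarity (PS) population risk is
$$R(x)=\min_{\lambda\in\mathcal S_M}\|\nabla F(x)\lambda\|.$$
A *common descent direction* is a vector $y$ with $\langle\nabla f_m(x),y\rangle<0$ for all $m$. One exists exactly when $R(x)>0$.

**Definition 1** (Statistical dimension; Amelunxen et al., 2014). *For $J\in\mathbb R^{d\times M}$, let $\mathcal C(J)=\{J\lambda:\lambda\ge0\}$ and*
$$\delta(J)=\mathbb E\Big(\sup_{y\in\mathcal C(J),\ \|y\|\le1}\langle h,y\rangle\Big)^2 .$$

This number depends only on $J^\top J$. It equals $1/2$ for identical nonzero gradients and $M/2$ for orthogonal ones.

### 2.3 Zeroth-order access

In each round, an algorithm submits a finite list of points. A fresh $z\sim\mathcal D$ is drawn, and the vector $F_z=[f_{z,1},\dots,f_{z,M}]$ is returned at those points. Each point costs one *evaluation*. Lists may be randomized, may depend on earlier rounds, and may lie anywhere in $\mathbb R^d$. This covers two-point and coordinate-wise estimators.

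### 2.4 Problem setup

An algorithm outputs a continuous path $\pi:[0,1]\to\mathbb R^d$ starting at $x_0=0$. For an iterative method, $\pi$ is the polygon through its iterates.

**Definition 2** (Conflict). *The conflict of $\pi$ is*
$$\operatorname{Con}(\pi)=\max_m\ \sup_{s\le s'}\big[f_m(\pi(s'))-f_m(\pi(s))\big].$$
*The path is an $(\varepsilon,\eta)$-solution if $R(\pi(1))\le\varepsilon$ and $\operatorname{Con}(\pi)\le\eta$.*

On $L$-smooth objectives, exact MGDA with step size at most $1/L$ has zero conflict. Queries themselves are not required to be harmless.

The SZMOD paper measures conflict by the distance to the MGDA direction. Approximating that direction to small constant relative error takes $\Omega(d)$ queries even for one linear objective, by (4) in Appendix A. That measure therefore cannot separate the cost of conflict from the cost of dimension. Definition 2 measures the harm directly.

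## 3 Two Stochastic Algorithms for Black-Box MOL

Both algorithms use the following estimator. Parameter values are given in Section 4.

**Sketch$(x,k)$.** Draw $U=[u_1,\dots,u_k]\in\mathbb R^{d\times k}$ with independent $N(0,1/k)$ entries. For each of $Bb$ fresh samples and each $m$, form
$$\Big(\frac{f_{z,m}(x+vu_j)-f_{z,m}(x-vu_j)}{2v}\Big)_{j\le k}\in\mathbb R^k.$$
Average these vectors in $B$ groups of size $b$. Let $\hat a_m$ be the group mean that is the center of the smallest ball containing more than half of the group means. Return $U$ and $\hat a_1,\dots,\hat a_M$.

This is the median-of-means rule used by Hsu & Sabato (2016). It costs $2kBb$ evaluations.

**Algorithm 1** (Sketched common descent). Repeat at most $T$ times:

1. Run Sketch$(x,k)$ and find the minimum-norm point $\hat p$ of $\operatorname{conv}\{\hat a_m\}$.
2. If $\|\hat p\|\le\varepsilon/4$, stop.
3. Round each coordinate of $-\hat p/\|\hat p\|$ toward zero to a multiple of $\xi/\sqrt k$. Call the result $w$.
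4. Set $x\leftarrow x+\alpha Uw$.

**Algorithm 2** (Sign balancing). Set $W_m=1$ for all $m$. Repeat at most $T$ times:

1. Set $\lambda_m=W_m/\sum_jW_j$.
2. Run Sketch$(x,1)$ up to $\lceil2\iota\rceil$ times, until its output $(h,\hat a)$ satisfies $|\langle\lambda,\hat a\rangle|\ge\varepsilon/4$. If no attempt does, stop.
3. Set $\zeta=-\operatorname{sign}\langle\lambda,\hat a\rangle$ and $x\leftarrow x+\alpha\zeta h$.
4. Set $W_m\leftarrow1+W_m\exp\big(\gamma(\zeta\hat a_m+\varepsilon/8)\big)$ for all $m$.

**Remark 1.** Algorithm 1 removes conflicts within each step, while Algorithm 2 cancels them across steps. The latter combines exponential-potential balancing (Spencer, 1977) with weights in the spirit of fixed share (Herbster & Warmuth, 1998).

## 4 Optimization Guarantees

Fix $0<\varepsilon\le G$ and $L\le\tau\le dL$.

**Assumption 1.** *Each $f_{z,m}$ is $C^1$. For all $x$ and $m$, $\|\nabla f_m(x)\|\le G$ and $\mathbb E\|\nabla f_{z,m}(x)-\nabla f_m(x)\|^2\le\sigma^2$.*

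**Assumption 2.** *Each $f_m$ is $C^2$, with $\|\nabla^2f_m(x)\|\le L$ and $\|\nabla^2f_m(x)\|_*\le\tau$ for all $x$.*

**Assumption 3.** *For all $y$, $\min_m[f_m(x_0)-f_m(y)]\le\Delta$.*

**Assumption 4.** *For a given $D\ge2$, $\delta(\nabla F(x))\le D$ whenever $R(x)>\varepsilon$.*

The choices $\tau=dL$ and $D=d$ impose no extra restriction. Put
$$\kappa=\min\{D,\ d,\ M,\ G^2/\varepsilon^2\}.$$
For a failure probability $\beta\in(0,1)$, let
$$Z=\frac{2dMG}{\beta\varepsilon}\Big(1+\frac{L\Delta}{\varepsilon^2}\Big),\qquad \iota=C_0\log Z,$$
where $C_0$ is sufficiently large. The symbols $\widetilde O$ and $\widetilde\Theta$ hide fixed powers of $\iota$. We use
$$\Gamma=3G\sqrt\iota,\qquad v=\frac{\varepsilon}{384Ld\iota},\qquad b=1+\Big\lceil\frac{10^6\iota\sigma^2}{\varepsilon^2}\Big\rceil,\qquad B=\lceil8\iota\rceil .$$

**Lemma 1.** *If $R(x)>\varepsilon$, then $\delta(\nabla F(x))\le4\kappa\log(2M)$.*

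**Lemma 2** (Curvature along a random ray). *Let $f$ satisfy Assumption 2. Fix $x$, $\rho>0$ and $s\ge1$. With probability at least $1-3de^{-s}$,*
$$\sup_{0\le t\le\rho}\langle\nabla f(x+th)-\nabla f(x),h\rangle\le7\rho(\tau+Ls).$$

Akiyama (2026) proves related estimates in expectation, also using the Gaussian Poincaré inequality. Lemma 2 supplies an exponential tail at scale $L$, which permits a union bound over a grid of a subspace.

### 4.1 The cost of one conflict-avoidant direction

A *directional query* $u$ returns $J^\top u$, where $J=\nabla F(x)$. It is a limit of finite differences, and for linear objectives it is one exact evaluation.

Suppose $R(x)>0$. Query independent Gaussian directions until their span contains a common descent direction, which a linear program detects and finds. Let $K$ be the number of queries used. Its law depends only on $J^\top J$.

**Theorem 1** (Exact cost of common descent). *We have*
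$$\mathbb EK=\delta(J)+\tfrac12,\qquad\operatorname{Var}K\le2\delta(J).$$
*Moreover, let $Q$ be a uniformly random orthogonal matrix. Consider any adaptive randomized algorithm that knows $J$ and makes directional queries to $QJ$.*

*(a) If it makes at most $k$ queries, it outputs a common descent direction with probability at most $\mathbb P(K\le k+1)$.*

*(b) If it succeeds almost surely, its number of queries stochastically dominates $K$.*

**Remark 2.** By Chebyshev's inequality, the optimal success probability rises from near zero to near one in a window of width $O(\sqrt\delta)$ around $\delta$. For $M$ orthogonal gradients, the optimal expected cost is $(M+1)/2$, whatever $d$ is.

The ingredients of this theorem are known. The law of $K$ follows from conic integral geometry (Amelunxen et al., 2014; Götze et al., 2019). Removing adaptivity by rotation is standard for matrix-vector queries (Simchowitz et al., 2018). Larsen et al. (2022) give a related threshold for random-subspace training. Theorem 1 identifies this geometry with the query complexity of conflict avoidance.

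### 4.2 PS risk along a path of small conflict

**Theorem 2** (No conflict). *Suppose Assumptions 1–4 hold. Run Algorithm 1 with*
$$k=\Big\lceil\frac\tau L+36\big(4\kappa\log(2M)+\iota\big)\Big\rceil,\quad\xi=\frac{\varepsilon}{32\Gamma},\quad\alpha=\frac{\varepsilon}{112L(2+\log(5/\xi))},\quad T=\Big\lfloor\frac{8\Delta}{\alpha\varepsilon}\Big\rfloor+1 .$$
*With probability at least $1-\beta$, it returns an $(\varepsilon,0)$-solution. Its number of evaluations is*
$$\widetilde O\Big(\frac{(\tau+L\kappa)(\Delta+\varepsilon^2/L)}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\Big).$$

**Theorem 3** (Bounded conflict). *Suppose Assumptions 1–3 hold and $\varepsilon^2/L\le\eta\le\Delta$. Run Algorithm 2 with*
$$\gamma=\frac{\varepsilon}{32\Gamma^2},\qquad\alpha=\min\Big\{\frac{\varepsilon}{224(\tau+L\iota)},\frac{\eta\gamma}{2\iota}\Big\},\qquad T=\Big\lfloor\frac{24\Delta}{\alpha\varepsilon}\Big\rfloor+1 .$$
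*With probability at least $1-\beta$, it returns an $(\varepsilon,\eta)$-solution. Its number of evaluations is*
$$\widetilde O\Big(\frac{(\tau+G^2/\eta)\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\Big).$$

## 5 A Lower Bound for Every Black-Box Method

Theorem 1 leaves open whether the cost of resolving conflicts could be paid once and shared among many steps. The next theorem rules this out.

Let $N(\varepsilon,\eta)$ be the least worst-case expected number of evaluations over all algorithms that return an $(\varepsilon,\eta)$-solution with probability at least $3/4$ on every instance satisfying Assumptions 1–4. Write
$$\bar\eta=\eta+\varepsilon^2/L .$$

**Theorem 4.** *Let $d,M\ge2$, $\varepsilon\le cG$ and $\bar\eta\le c\Delta$. Then*
$$N(\varepsilon,\eta)\ge c\,\frac{\Delta}{\bar\eta}\Big(\kappa+\min\Big\{d,\frac{\tau\bar\eta}{\varepsilon^2}\Big\}\Big)\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big).\tag{2}$$

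**Remark 3.** The instances that force large values of $\kappa$ have Hessians of rank at most two at every point. Each of their objectives is therefore low-dimensional in the sense that matters for single-objective zeroth-order methods.

**Remark 4.** Suppose that no objective rises by more than $\eta$ from any iterate to a later one, and that steps have length at most $\ell$. On each segment, an objective differs from its linear interpolant by at most $L\ell^2/8$. Hence $\operatorname{Con}\le\eta+L\ell^2/4$. Theorem 4 thus also covers short-step methods whose guarantees concern only the iterates.

## 6 Connection between Queries, Conflict Avoidance and Generalization

**Theorem 5** (Main result). *Under the hypotheses of Theorem 4, suppose that either*

*(i) $0\le\eta\le\varepsilon^2/L$, or*

*(ii) $\kappa=G^2/\varepsilon^2$ and $d\ge\tau\bar\eta/\varepsilon^2$.*

*Then*
$$N(\varepsilon,\eta)=\widetilde\Theta\Big(\Delta\Big(\frac{\tau}{\varepsilon^2}+\frac{\kappa}{\eta+\varepsilon^2/L}\Big)\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\Big).\tag{3}$$

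*Proof.* In case (i), $\varepsilon^2/L\le\bar\eta\le2\varepsilon^2/L$ and $d\ge\tau/L$, so (2) matches Theorem 2. In case (ii) with $\eta>\varepsilon^2/L$, it matches Theorem 3. ∎

**Remark 5** (The two requirements interact). Taking $\eta=\Delta$ in Theorem 3 gives $\widetilde O((\tau\Delta+G^2)(\sigma^2+\varepsilon^2)/\varepsilon^4)$ evaluations when conflicts are permitted.

With sample Jacobians, run Algorithm 1 with $U=I$, sample gradients in place of differences, no rounding, and $\alpha=\varepsilon/(16L)$. This is minibatch MGDA. The proof of Theorem 2 applies with smoothness in place of Lemma 2. It gives zero conflict after $\widetilde O(L\Delta(\sigma^2+\varepsilon^2)/\varepsilon^4)$ calls.

The factor $\kappa$ therefore appears only when the two requirements are combined. With many objectives, it turns $\varepsilon^{-4}$ into $\varepsilon^{-6}$. Without noise, it turns $\varepsilon^{-2}$ into $\varepsilon^{-4}$.

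**Remark 6** (Generalization). The extra cost is paid in evaluations and not in data. Algorithm 1 uses $n=TBb=\widetilde O(L\Delta(\sigma^2+\varepsilon^2)/\varepsilon^4)$ samples. It attains PS population risk $\widetilde O(n^{-1/4})$ with high probability while every *population* objective decreases throughout. The nonconvex rate stated for SZMOD is $O(n^{-1/6})$ in expectation.

## 7 Conclusion

Conflicts act as extra dimensions in black-box learning. Their number is the statistical dimension of the gradient cone, exactly for one step and up to logarithms in the worst case for a whole run.

Two regimes remain open. First, our bounds need not match when $\eta\gg\varepsilon^2/L$ and condition (ii) fails. Second, the noise factor in (2) is proved for fresh samples of bounded variance. If samples can be revisited, or if every sample loss must be $L$-smooth, only the $\sigma=0$ case of (2) is established here.

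## Appendix A. Proofs of Lemma 1 and Theorem 1

We use the following known facts.

**(F1) Gaussian inequalities.** We have $\operatorname{Var}\phi(h)\le\mathbb E\|\nabla\phi(h)\|^2$. If $\phi$ is $\ell$-Lipschitz, then $\phi(h)\le\mathbb E\phi(h)+\ell\sqrt{2s}$ with probability at least $1-e^{-s}$.

**(F2) Conic Crofton formula** (see Amelunxen et al., 2014; McCoy & Tropp, 2014). Let $\mathcal C\subset\mathbb R^d$ be a closed convex cone that is not a subspace. Its intrinsic volumes $\nu_0,\dots,\nu_d$ form a probability distribution whose mean is the statistical dimension $\delta$ and whose variance is at most $2\delta$. A uniformly random subspace $E$ of codimension $k$ satisfies
$$\mathbb P(\mathcal C\cap E\ne\{0\})=2(\nu_{k+1}+\nu_{k+3}+\cdots).$$

**(F3) Gordon's inequality** (Gordon, 1988). For such a cone and $U$ as in Sketch, with probability at least $1-e^{-s}$,
$$\sqrt k\,\|U^\top y\|\ge\big(\sqrt{k-1}-\sqrt\delta-\sqrt{2s}\big)\|y\|\quad\text{for all }y\in\mathcal C.$$

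**Proof of Lemma 1.** The cone lies in a subspace of dimension at most $\min\{d,M\}$, so $\delta\le\min\{D,d,M\}$. Every unit vector $y$ in the cone is $J\lambda/\|J\lambda\|$ for some $\lambda\in\mathcal S_M$. Hence $\langle h,y\rangle\le(G/\varepsilon)\max_m|X_m|$, where each $X_m=\langle h,\nabla f_m\rangle/G$ is centered Gaussian with variance at most one. Since $\mathbb Ee^{X_m^2/4}\le\sqrt2$, Jensen's inequality gives $\mathbb E\max_mX_m^2\le4\log(2M)$. ∎

**Lemma 3** (Adaptive frames). *Let $Q$ be uniform on $O(d)$. Choose orthonormal vectors $u_1,\dots,u_d$, where $u_{j+1}$ depends on an independent seed and on $q_i=Q^\top u_i$ for $i\le j$. Given the seed and $q_1,\dots,q_j$, the restriction of $Q^\top$ to $\{u_1,\dots,u_j\}^\perp$ is a uniform isometry onto $\{q_1,\dots,q_j\}^\perp$. In particular, $(q_1,\dots,q_d)$ is a uniform orthonormal frame.*

*Proof.* Induct on $j$. Under the conditioning, $u_{j+1}$ is fixed. A uniform isometry sends it to a uniform unit vector of the target space. Given that image, the isometry is uniform between the two remaining orthogonal complements. ∎

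Any algorithm making linear queries can be put in this form. Discard dependent queries, apply Gram–Schmidt, and complete the frame after the algorithm stops.

For example, let $u=Qe_1$ be a uniform unit vector, and let $y$ be a unit guess made after at most $n$ adaptive linear measurements of $u$. Treating $y$ as one more query gives
$$\mathbb E\langle u,y\rangle^2\le\sum_{j\le\min\{n+1,d\}}\mathbb E\langle e_1,q_j\rangle^2\le\frac{n+1}d.\tag{4}$$

**Proof of Theorem 1.** Let $E_k$ be the span of the first $k$ Gaussian queries. By Gordan's alternative, $E_k$ contains no common descent direction exactly when $J\lambda\perp E_k$ for some $\lambda\in\mathcal S_M$. Since $R(x)>0$, such a $J\lambda$ is nonzero and $\mathcal C(J)$ is not a subspace. Thus (F2) gives
$$\mathbb P(K>k)=\mathbb P\big(\mathcal C(J)\cap E_k^\perp\ne\{0\}\big)=2(\nu_{k+1}+\nu_{k+3}+\cdots).$$
The case $k=0$ shows that $\sum_{j\text{ odd}}\nu_j=1/2$. Summing over $k\ge0$,
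$$\mathbb EK=\sum_j2\lceil j/2\rceil\nu_j=\delta+\tfrac12,\qquad\mathbb EK^2=\sum_k(2k+1)\mathbb P(K>k)=\sum_jj(j+1)\nu_j .$$
So $\operatorname{Var}K$ equals the variance of $(\nu_j)$ minus $1/4$, which is at most $2\delta$.

An output $y$ is correct for $QJ$ exactly when $Q^\top y$ is correct for $J$. For (a), treat $y$ as an additional query. Success then implies that $\operatorname{span}(q_1,\dots,q_{k+1})$ contains a common descent direction for $J$. By Lemma 3, this has probability $\mathbb P(K\le k+1)$.

For (b), suppose that the algorithm stops after $j$ independent queries. Write $Q^\top y=y'+y''$, with $y'\in\operatorname{span}(q_1,\dots,q_j)$ and $y''$ orthogonal to that span. Given the seed and $q_1,\dots,q_j$, the vector $y'$ is fixed and $y''$ has a symmetric law. Both $y'+y''$ and $y'-y''$ are therefore almost surely common descent directions, and so is their midpoint $y'$. The algorithm thus cannot stop before the span of its frame contains such a direction. By Lemma 3, that time has the law of $K$. ∎

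## Appendix B. Curvature and Estimation

**Proof of Lemma 2.** Fix $t>0$ and put $V(h)=(\nabla f(x+th)-\nabla f(x))/t$. Its Jacobian is $H=\nabla^2f(x+th)$.

*Step 1: the size of $V$.* Let $\phi(y)=\mathbb Ef(y+th)-f(y)$. Gaussian integration by parts gives
$$\phi(y)=\int_0^tt'\,\mathbb E\operatorname{tr}\nabla^2f(y+t'h)\,dt',$$
so $|\phi|\le t^2\tau/2$ everywhere. Since $\nabla\phi$ is $2L$-Lipschitz, a gradient step from $x$ with step size $1/(2L)$ lowers $\phi$ by at least $\|\nabla\phi(x)\|^2/(4L)$. Therefore
$$\|\mathbb EV\|^2=\|\nabla\phi(x)\|^2/t^2\le4L\tau.$$
By (F1), $\mathbb E\|V-\mathbb EV\|^2\le\mathbb E\|H\|_F^2\le L\tau$. The function $\|V\|$ is $L$-Lipschitz, so with probability at least $1-e^{-s}$,
$$\|V\|^2\le\big(\sqrt{5L\tau}+L\sqrt{2s}\big)^2\le10L\tau+4L^2s.\tag{5}$$

*Step 2: a change of variables.* The map $h\mapsto h-V(h)/(2L)$ is the identity minus a $\frac12$-contraction, so it is a $C^1$ diffeomorphism of $\mathbb R^d$. Substituting it into the Gaussian integral gives
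$$1=\mathbb E\Big[\exp\Big(\frac{\langle V,h\rangle}{2L}-\frac{\|V\|^2}{8L^2}\Big)\det\Big(I-\frac H{2L}\Big)\Big].$$
Since $\log(1-a)\ge-2|a|$ for $|a|\le\frac12$, the determinant is at least $e^{-\tau/L}$. By Markov's inequality, with probability at least $1-e^{-s}$,
$$\langle V,h\rangle\le\|V\|^2/(4L)+2\tau+2Ls.$$
Together with (5), this gives $\langle V,h\rangle\le4.5\tau+3Ls$, except with probability $2e^{-s}$.

*Step 3: the whole ray.* Apply this bound at $t=j\rho/d$ for $j=1,\dots,d$. Except with probability $e^{-s}$, we also have $\|h\|^2\le2d+4s$. Passing from a grid point, or from $t=0$, to a point within distance $\rho/d$ changes the quantity in the lemma by at most $L\|h\|^2\rho/d\le\rho(2\tau+4Ls)$. Adding the two bounds proves the claim. ∎

**Lemma 4** (Accuracy of Sketch). *Let $a_m=U^\top\nabla f_m(x)$. For every $k\ge1$, with probability at least $1-4Me^{-\iota}$, all $m$ satisfy*
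$$\|\hat a_m-a_m\|\le\varepsilon/32,\qquad\|a_m\|\le\Gamma,\qquad\|\hat a_m\|\le\Gamma.$$

*Proof.* By (F1), $\|U\|_F^2\le6d\iota$ and $\|a_m\|\le(1+\sqrt2)G\sqrt\iota$ for all $m$, except with probability $(M+1)e^{-\iota}$. By smoothness, the vector of population differences is then within $Lv\|U\|_F^2/2\le\varepsilon/128$ of $a_m$.

Fix $m$, put $e_z=f_{z,m}-f_m$, and define
$$Y_z(u)=\frac{e_z(x+vu)-e_z(x-vu)}{2v},\qquad\mathcal V(U)^2=\sum_j\mathbb E_zY_z(u_j)^2 .$$
Given $U$, the total variance of one sample vector is $\mathcal V(U)^2$.

Assumption 1 gives $\mathbb E_z\|\nabla Y_z(u)\|^2\le\sigma^2$ for every $u$. Integrating along segments and using Minkowski's inequality shows that $\mathcal V$ is $\sigma$-Lipschitz in the Frobenius norm. Each $Y_z$ is odd, so it has Gaussian mean zero, and the Poincaré inequality gives $\mathbb E\mathcal V^2\le k\cdot\sigma^2/k=\sigma^2$. Hence $\mathcal V\le3\sigma\sqrt\iota$ except with probability $e^{-\iota}$.

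For such $U$, Chebyshev's inequality puts each group mean within $\varepsilon/128$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, more than half of the group means are this close, except with probability $e^{-B/8}\le e^{-\iota}$. The selected ball then has radius at most $2\varepsilon/128$ and contains one of these means. Its center is within $3\varepsilon/128$ of the expectation.

Adding the bias gives $\|\hat a_m-a_m\|\le\varepsilon/32$. The norm bounds follow from $\varepsilon\le G$. ∎

## Appendix C. Proofs of Theorems 2 and 3

Each algorithm calls Sketch at most $C(Z\iota)^C$ times. For each call, the events used below fail with conditional probability at most $11Mde^{-\iota}$ given the past. Since $e^{-\iota}=Z^{-C_0}$, a large $C_0$ makes the total failure probability at most $\beta$ and ensures $M(T+1)\le e^\iota$. We argue on the event that none of them fails.

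**Proof of Theorem 2.** At each iteration we use Lemma 4 and two further events.

First, if $R(x)>\varepsilon$, then Lemma 1, (F3) and the choice of $k$ give $\|U^\top y\|\ge\|y\|/2$ on the gradient cone.

Second, a volume comparison shows that at most $(5/\xi)^k$ points of $(\xi/\sqrt k)\mathbb Z^k$ lie in the unit ball. For each nonzero such point $w$, the vector $Uw$ has the law of $\|w\|h/\sqrt k$. Apply Lemma 2 to every such $w$ and every $m$, with $\rho=\alpha/\sqrt k$ and $s=\iota+k\log(5/\xi)$. Since $k\ge\max\{\tau/L,\iota\}$, for all $t\in[0,\alpha]$ we obtain
$$\langle\nabla f_m(x+tUw)-\nabla f_m(x),Uw\rangle\le\frac{7\alpha(\tau+Ls)}k\le7\alpha L\Big(2+\log\frac5\xi\Big)=\frac\varepsilon{16}.\tag{6}$$

*Stopping is correct.* If $R(x)>\varepsilon$, the first event gives $\|\hat p\|\ge\varepsilon/2-\varepsilon/32>\varepsilon/4$. So the algorithm stops in line 2 only when $R(x)\le\varepsilon$.

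*Every move decreases every objective.* The minimum-norm point satisfies $\langle\hat a_m,\hat p\rangle\ge\|\hat p\|^2$ for all $m$. Rounding moves the unit direction by at most $\xi$ and keeps it in the unit ball. Thus
$$\langle a_m,w\rangle\le-\frac\varepsilon4+\frac\varepsilon{32}+\Gamma\xi=-\frac{3\varepsilon}{16}.$$
By (6), $\frac{d}{dt}f_m(x+tUw)\le-\varepsilon/8$ on all of $[0,\alpha]$. The path therefore has zero conflict.

*The cost.* Each move lowers all objectives by at least $\alpha\varepsilon/8$. Assumption 3 allows fewer than $T$ moves, so the algorithm stops in line 2. It uses at most $2kBbT$ evaluations, which is the stated bound. ∎

**Proof of Theorem 3.** For every sampled direction, use Lemma 4. Also apply Lemma 2 to $h$ and $-h$, for every objective, with $\rho=\alpha$ and $s=\iota$.

*Stopping is correct.* If $R(x)>\varepsilon$, then $\langle\lambda,a\rangle$ is a centered Gaussian with standard deviation $\|\nabla F(x)\lambda\|>\varepsilon$. Its absolute value exceeds $\varepsilon/2$ with probability more than $1/2$. Except with probability $2^{-2\iota}\le e^{-\iota}$, this happens in one of the $\lceil2\iota\rceil$ attempts. By Lemma 4, such an attempt is accepted.

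*The weights control every time interval.* For a move, put $y_m=\zeta\hat a_m+\varepsilon/8$. Then $|y_m|\le2\Gamma$ and $\langle\lambda,y\rangle\le-\varepsilon/8$. Using $e^u\le1+u+u^2$ for $|u|\le1$,
$$\sum_m\lambda_me^{\gamma y_m}\le1-\gamma\varepsilon/8+4\gamma^2\Gamma^2=1.$$
So $\sum_mW_m$ grows by at most $M$ per move and never exceeds $M(T+1)\le e^\iota$. Every weight is at least one at all times. After move $j$, it is therefore at least $\exp(\gamma\sum_{i<l\le j}y_m^{(l)})$ for each $i\le j$. Hence
$$\sum_{i<l\le j}y_m^{(l)}\le\iota/\gamma.\tag{7}$$

*The conflict is small.* Throughout a move,
$$\frac d{dt}f_m(x+t\zeta h)\le\zeta a_m+7\alpha(\tau+L\iota)\le y_m-\frac\varepsilon{16}.$$
With (7), the iterates satisfy
$$f_m(x_j)-f_m(x_i)\le\alpha\iota/\gamma-(j-i)\alpha\varepsilon/16 .\tag{8}$$
Any subpath consists of complete moves and at most two partial moves. Each partial move raises an objective by at most $2\alpha\Gamma$. Therefore
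$$\operatorname{Con}\le\alpha\iota/\gamma+4\alpha\Gamma\le2\alpha\iota/\gamma\le\eta.$$

*The cost.* Take $i=0$ in (8). Assumption 3 and $\alpha\iota/\gamma\le\Delta/2$ give $j\le24\Delta/(\alpha\varepsilon)<T$. So the algorithm stops in line 2, after at most $2\lceil2\iota\rceil BbT$ evaluations. ∎

## Appendix D. Proof of Theorem 4

We build two normalized families and then rescale them. A clock coordinate with disjoint windows also appears in the Twisted Valley of Akiyama (2026), and a hidden moving center in Xia & Yuan (2026). The Bernoulli noise follows Arjevani et al. (2023). The mechanism specific to MOL is the next lemma, in which two objectives together constrain a path like the thread of a screw.

### D.1 Two lemmas

**Lemma 5** (Screw lemma). *Let $(t,\theta)$ move continuously from $(t_0,\theta_0)$ to $(t_1,\theta_1)$. Suppose that neither $-t$ nor $-t+\cos4\pi\theta$ rises by more than $\frac12$ on any subinterval. Then*
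$$|\theta_1-\theta_0|\le\tfrac12(t_1-t_0)+1 .$$

*Proof.* By symmetry, assume $\theta_1\ge\theta_0$. Let $n$ be the number of troughs of the cosine in $[\theta_0,\theta_1-\frac14]$. Troughs are spaced $\frac12$ apart, so $n\ge2(\theta_1-\theta_0)-\frac32$.

Each trough is followed by a peak at distance $\frac14$. The first hitting times of these troughs and peaks define $n$ disjoint time intervals. On each, the cosine rises by $2$, so $t$ rises by at least $\frac32$. On each of the $n+1$ remaining intervals, $t$ falls by at most $\frac12$. Thus
$$t_1-t_0\ge n-\tfrac12\ge2(\theta_1-\theta_0)-2.\qquad∎$$

Let $\mathcal P_k$ be the uniform law on the unit sphere of $\mathbb R^k$, conditioned on $\|u\|_1\ge\sqrt k/3$.

**Lemma 6.** *Let $u\sim\mathcal P_k$ and $n_0=\lfloor k/5000\rfloor$. After at most $n_0$ adaptive linear measurements of $u$, any unit guess $y$ satisfies $\mathbb P(\langle u,y\rangle\ge1/27)\le1/2$.*

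*Proof.* If $n_0=0$, this follows from the symmetry of $\mathcal P_k$.

Otherwise, first let $u$ be uniform on the sphere. Then $\mathbb E\|u\|_4^4=3/(k+2)$, and Hölder's inequality gives $\|u\|_1^2\ge\|u\|_4^{-4}$. By Markov's inequality, the conditioning event has probability at least $2/3$. By (4), the probability in the lemma is at most $\frac32\cdot27^2(n_0+1)/k\le2187n_0/k<1/2$. ∎

### D.2 The normalized instances

The variable is $(t,x)\in\mathbb R\times\mathbb R^k$, and we call $t$ the clock. There are $T$ stages, with independent hidden vectors $u_1,\dots,u_T\sim\mathcal P_k$. Fix smooth functions with the following properties.

- $a:\mathbb R\to[0,1]$ is supported in $(0,15)$, equals $1$ on $[5,10]$, and has $|a'|\le\frac14$. Put $a_i(t)=a(t-15(i-1))$.
- $\psi:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,1]$, equals $1$ on $[6,\infty)$, and has $|\psi'|\le\frac14$.
- $\chi(t)=t$ for $t\le15T$. Everywhere, $\chi\le15T+1$, $|\chi'|\le1$, and $|\chi''|$ is bounded by an absolute constant.

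**Family I** has $2k+2$ objectives:
$$-\chi(t),\qquad-\chi(t)+S(t,x),\qquad-\chi(t)\pm\tfrac{\sqrt k}6x_j\quad(j\le k),$$
where
$$S(t,x)=\sum_ia_i(t)\cos4\pi\big(t-\langle u_i,x\rangle\big).$$

**Family II** has the two objectives $-\chi(t)$ and $-\chi(t)+S(t,x)$, where now
$$S(t,x)=\psi(r)\cos4\pi(t+r),\qquad r=\|x-o(t)\|,\qquad o(t)=20\sum_ia_i(t)u_i .$$

In both families, $\|\nabla S\|$ and the operator norms of all Hessians are bounded by an absolute constant $C\ge1$. In Family II this holds because $o'$ and $o''$ are bounded, $S$ vanishes for $r\le1$, and the Hessian of the Euclidean norm has operator norm at most $1$ outside the unit ball.

Gradient norms are at most $2C\sqrt k$ in Family I and $2C$ in Family II. In Family I every Hessian has rank at most two, since the windows are disjoint.

**Claim 1.** *If $t\le15T$, then $R(t,x)>1/10$.*

If all objectives have derivative at most $-a_0<0$ along a vector $y$, then $R\ge a_0/\|y\|$. We exhibit such a vector.

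In Family I, take $y=(1,\operatorname{sign}(u_i)/\|u_i\|_1)$ in window $i$, and $y=(1,0)$ outside all windows. In window $i$ this direction keeps the phase $t-\langle u_i,x\rangle$ constant, so the derivative of $S$ is at most $\frac14$. Each spatial coordinate of $y$ has magnitude at most $3/\sqrt k$. All objectives thus have derivative at most $-\frac12$, and $\|y\|\le\sqrt{10}$.

In Family II, take $y=(1,\,o'(t)-(x-o(t))/r)$ if $r>0$. This keeps $t+r$ constant to first order, so the derivative of $S$ is at most $|\psi'|\le\frac14$. Both objectives have derivative at most $-\frac34$, and $\|y\|\le\sqrt{37}$ because $\|o'\|\le5$. If $r=0$, take $y=(1,0)$. ∎

**Claim 2.** *From any $(\frac1{10},\frac12)$-solution one can compute, without knowing the hidden vectors, unit vectors $y_i$ with $\langle u_i,y_i\rangle\ge1/27$ for all $i$.*

By Claim 1 the clock passes $15T$. Cut the path when it first reaches $15T$, so that $\chi(t)=t$ along it. The first objective prevents the clock from ever falling by more than $\frac12$.

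In Family I, consider the subpath between the first visits to the clock values $15(i-1)+6$ and $15(i-1)+10$. On it, $a_i=1$. Let $X$ be its spatial displacement. Lemma 5 with $\theta=t-\langle u_i,x\rangle$ gives $|4-\langle u_i,X\rangle|\le3$, so $\langle u_i,X\rangle\ge1$. The last $2k$ objectives give $\frac{\sqrt k}6|X_j|\le4+\frac12$ for every $j$, so $\|X\|\le27$. Take $y_i=X/\|X\|$.

In Family II, the path starts at $r=0$. Suppose that it reaches $r=8$. Then some subpath goes from $r=6$ to $r=8$ with $r\ge6$ throughout. Let $s\ge-\frac12$ be its clock increment. Lemma 5 with $\theta=t+r$ gives $s+2\le s/2+1$, so $s\le-2$, a contradiction.

Hence $r<8$ along the whole path. At the first visit to the clock value $15(i-1)+10$, we have $\|x-20u_i\|<8$. Then $y_i=x/\|x\|$ satisfies $\langle u_i,y_i\rangle\ge12/28$. ∎

### D.3 Counting evaluations

Let $z\sim\operatorname{Bernoulli}(p)$, and obtain the sample objectives by replacing $S$ with $(z/p)S$. They are unbiased, with gradient variance at most $C^2(1/p-1)$.

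Consider an algorithm that returns a $(\frac1{10},\frac12)$-solution with probability at least $3/4$. Let $N_i$ count its evaluations with $z=1$ and clock in $(15(i-1),15i)$. Only these evaluations depend on $u_i$, and each depends on it only through the single number $\langle u_i,x\rangle$. For Family II, this follows from
$$r^2=\|x\|^2-40a_i(t)\langle u_i,x\rangle+400a_i(t)^2.$$

Given the other hidden vectors, the run can therefore be simulated with $N_i$ linear measurements of $u_i$. Abort the simulation, with an arbitrary guess, if it needs more than $n_0$. By Claim 2 and Lemma 6,
$$\mathbb P(\text{success and }N_i\le n_0)\le\tfrac12 .$$
So $\mathbb P(N_i>n_0)\ge\frac14$, and $\mathbb EN_i\ge(n_0+1)/4\ge k/20000$.

Each list is chosen before its sample is drawn. The total number $N$ of evaluations thus satisfies $p\,\mathbb EN\ge\sum_i\mathbb EN_i$, and
$$\mathbb EN\ge\frac{Tk}{20000\,p}.\tag{9}$$
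This is an average over the hidden vectors, so it also bounds the worst case.

### D.4 Rescaling

Put $\mu=200C\bar\eta$ and $\ell=\mu/(10\varepsilon)$. Replace every objective $f$ by $\mu f(\cdot/\ell)$, and choose
$$T=\Big\lfloor\frac{\Delta}{16\mu}\Big\rfloor,\qquad\frac1p=1+\frac{\sigma^2}{(10C\varepsilon)^2}.$$
For small enough $c$, the hypothesis $\bar\eta\le c\Delta$ gives $T\ge\Delta/(32\mu)\ge1$.

Gradients are multiplied by $10\varepsilon$, so the variance is at most $\sigma^2$. Hessian norms become at most $L'=\varepsilon^2/(2\bar\eta)\le L/2$. The first objective can fall by at most $\mu(15T+1)\le\Delta$, which gives Assumption 3. Since $\eta/\mu\le\frac12$, every $(\varepsilon,\eta)$-solution rescales to a $(\frac1{10},\frac12)$-solution.

We pad the instances with unused coordinates and repeated objectives. It remains to choose $k$.

*Family II.* Take $k=\min\{d,\lfloor\tau/L'\rfloor\}-1$. Since $d\ge2$ and $\tau/L'\ge2$, we have $k\ge1$ and $k\ge\frac13\min\{d,\tau/L'\}$. Trace norms are at most $(k+1)L'\le\tau$, and gradient norms are at most $20C\varepsilon\le G$. There are two distinct objectives, so $\delta\le2\le D$. All assumptions hold, and (9) gives the second term of (2).

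*Family I.* Take $k=\lfloor\kappa/(400C^2)\rfloor$. If $k=0$, then $\kappa$ is bounded by an absolute constant, and Family II already proves (2). Otherwise $2k+2\le\kappa\le\min\{D,d,M\}$, so the instance fits and $\delta\le k+1\le D$. Trace norms are at most $2L'\le\tau$, and gradient norms are at most $20C\varepsilon\sqrt k\le G$. All assumptions hold, and (9) gives the first term of (2).

The larger of the two bounds is at least half their sum, which proves Theorem 4. ∎
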